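\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\ex}{\mathit{ex}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\QDEF}{\mathrm{QDEF}}
\newcommand{\dlliter}{\textit{DL-Lite}_{\mathcal{R}}}
\newcommand{\dllitec}{\textit{DL-Lite}_{\mathit{core}}}

\begin{document}

\title{The Data Complexity of QDEF in OBDM:\\ A Dichotomy for Connected Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Data Complexity of QDEF in OBDM}
\institute{}
\maketitle

\begin{abstract}
In Ontology-based Data Management (OBDM), a dataset is definable if it is the set of certain answers of a union of conjunctive queries over the ontology. We study the data complexity of definability for each individual specification consisting of a $\dlliter$ ontology and a GLAV mapping with connected source queries. Our first result is a dichotomy with a decidable criterion: the problem is coNP-complete if the mapping can link two distinct constants in a consistent system, and in \textsc{LogSpace} otherwise. The same holds for datasets of every fixed arity $k\geq 3$. Our second result covers unary and binary datasets, where further tractable cases appear. The problem is coNP-complete if some rooted query needs a long cycle in its rewriting over the sources. Otherwise it is in P, provided that roles with proper super-roles are generated only at bounded depth, as in $\dllitec$ and in ontologies of finite depth. Finally, under the Exponential Time Hypothesis, the dichotomy for unrestricted arity fails once source queries may be disconnected.
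\end{abstract}

\section{Introduction}

Query definability asks whether a given set of tuples is the output of some query over a given database. It underlies query-by-example, and it has been proposed as a way of explaining the training sets of classifiers. For plain relational databases, the problem is coNP-complete for unions of conjunctive queries (UCQs)~\cite{ANS13,BR17} and \textsc{coNExpTime}-complete for conjunctive queries (CQs)~\cite{Wil10,CD15}.

Cima, Croce, and Lenzerini~\cite{CCL21} brought the problem to Ontology-based Data Management (OBDM). Here a specification $J=\langle\O,\S,\M\rangle$ connects a source schema $\S$ to an ontology $\O$ by a mapping $\M$, and the query must be written over $\O$. They introduced perfect characterizations of a dataset and their best sound and complete approximations, described them by a homomorphism test, and studied combined complexity (see also~\cite{CCL24}). In an organization, however, the specification is designed once, while databases and datasets keep changing. The mapping discloses only part of the sources and the ontology erases further distinctions, so a particular $J$ may be unable to produce the known hard instances. We therefore ask: \emph{for which specifications can datasets be characterized efficiently?}

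Classifications of individual ontologies and queries are a central topic for query answering~\cite{LW17,BCLW14}. For definability and separability, earlier work analyzes whole ontology languages~\cite{GJS18,Ort19} or exhibits particular fixed ontologies that are hard~\cite{JLPW22}. We are not aware of an earlier classification of specifications. Our problem is a homomorphism problem in which \emph{both} structures vary and \emph{both} must be produced by $J$. Thus it is covered neither by the dichotomy for constraint satisfaction~\cite{Bul17,Zhu20}, where the left structure is arbitrary, nor by Grohe's theorem~\cite{Gro07}, where the right structure is arbitrary.

We consider $\dlliter$ ontologies, GLAV mappings, and characterizations in UCQ. A mapping is \emph{connected} if none of its source queries contains a cross product. Every LAV mapping is connected. Our results are the following.
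\begin{itemize}
\item For every specification with a connected mapping, definability is either in \textsc{LogSpace} or coNP-complete. It is hard as soon as the mapping can link two distinct constants in a consistent system, regardless of the other assertions. Ternary datasets suffice for this.
\item For unary and binary datasets, the boundary is determined by long cycles in query rewritings. For connected mappings, one unavoidable long cycle implies coNP-completeness. In the absence of such cycles, definability and both best approximations are computable in polynomial time. The algorithm assumes that roles with proper super-roles are generated only at bounded depth. Hence, for connected mappings with a $\dllitec$ ontology or an ontology of finite depth, there is a P/coNP dichotomy at every arity.
\item Connectedness cannot be dropped from the first result. We give a specification with cross products for which, under the Exponential Time Hypothesis (ETH), definability is neither in P nor coNP-hard.
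\end{itemize}

The lower bound twists a cycle of a minimal rewriting by an input graph, and uses the hardness of approximate graph colouring~\cite{KOWZ23}. Twisting a core to destroy its homomorphisms is familiar from~\cite{ABD07}. The algorithm extends the consistency method of~\cite{DKV02}, applied to definability in~\cite{BR17}, with states that contain sets of tuples. The idea that positive formulas over sparse structures have small sets of witnesses comes from~\cite{FPST19}.

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:frame} defines the criteria. Section~\ref{sec:comp} gives the algorithm, Section~\ref{sec:exist} the lower bounds and the dichotomy, and Section~\ref{sec:cross} the counterexample. Section~\ref{sec:concl} states what remains open.

\section{Preliminaries}\label{sec:prel}

\paragraph{Databases, Datasets, and Queries:}
A schema $\S$ is a finite set of predicates of positive arity, without integrity constraints. A \emph{database} $D$ is a finite set of facts over $\S$, with set of constants $\dom(D)$. A \emph{dataset} of arity $k\geq1$ is a set $\lambda\subseteq\dom(D)^k$. A \emph{pointed database} is a pair $(D,\vec c)$ with $\vec c$ a tuple over $\dom(D)$. We write $f:(X,\vec a)\to(D,\vec c)$ for a homomorphism with $f(\vec a)=\vec c$, and $\sqcup$ for disjoint union. Paths, cycles, components, and treewidth refer to the Gaifman graph, where distinct elements are adjacent if they share an atom.

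Queries contain no constants, and a target list may repeat variables. A CQ is \emph{rooted} if each of its components contains a distinguished variable. A \emph{match} of a CQ is a homomorphism from its atoms.

\paragraph{Ontology-based Data Management:}
A $\dlliter$ ontology~\cite{CDLLR07} consists of inclusions and disjointness assertions between basic concepts ($A$ or $\exists R$) and between basic roles ($P$ or $P^-$). A $\dllitec$ ontology has no assertions between roles. A GLAV assertion $\rho$ has the form $\phi(\vec x,\vec y)\to\exists\vec z.\,\psi(\vec x,\vec z)$, where the \emph{body} $\phi$ and the \emph{head} $\psi$ are conjunctions of atoms over $\S$ and $\O$, respectively. It \emph{exports} the variables $\vec x$, which occur on both sides. A match of $\phi$ exports their images.

By splitting heads into components, we assume that \emph{all heads are connected}. The mapping is \emph{connected} if all bodies are connected too. For a fixed $J=\langle\O,\S,\M\rangle$, let $L\geq2$ bound the arities in $\S$ and the number of variables in each body and each head. A database $D$ is \emph{consistent} if the OBDM system $\langle J,D\rangle$ has a model.

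\paragraph{Canonical Structure:}
The structure $\M(D)$ contains all constants of $D$. For each assertion $\rho$ and each tuple $\vec c$ exported by a match of its body, it also contains a copy of the head, with each $z\in\vec z$ replaced by a null $f_{\rho,z}(\vec c)$.

Let $\O^+$ be the set of inclusions of $\O$, with $\bot$ read as an ordinary concept. An \emph{address} is a possibly empty word $R_1\cdots R_n$ of basic roles such that $\O^+\models\exists R_i^-\sqsubseteq\exists R_{i+1}$ and $\O^+\not\models R_i^-\sqsubseteq R_{i+1}$ for all $i<n$. The ontology has \emph{finite depth} if there are finitely many addresses. The \emph{canonical structure} $\C(D)$ has the elements $e\cdot w$, where $e$ is an element of $\M(D)$ and $w$ is an address that is empty or starts with an $R$ such that $\O^+\cup\M(D)\models\exists R(e)$. Its atoms are those entailed by $\O^+\cup\M(D)$ on the elements of $\M(D)$, the atoms $A(e\cdot wR)$ with $\O^+\models\exists R^-\sqsubseteq A$, and the atoms $R'(e\cdot w,e\cdot wR)$ with $\O^+\models R\sqsubseteq R'$. The element $e\cdot w$ has \emph{depth} $|w|$ and \emph{mentions} the constants occurring in $e$.

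We write $D\models q(\vec c)$ if $q$ has a match in $\C(D)$ sending its target list to $\vec c$. For consistent $D$, this says that $\vec c$ is a certain answer. By $q_{D,\vec c}$ we denote the rooted CQ with target list $\vec c$ formed by the components of $\M(D)$ that meet $\vec c$, with all elements read as variables. We use the following properties. The first three are standard~\cite{CDLLR07,FKMP05,BKK17}.
\begin{description}
\item[(P1)] A homomorphism $f:D\to D'$ induces a homomorphism $\C(D)\to\C(D')$, also denoted by $f$, by acting on the mentioned constants. If $D'$ is consistent, then so is $D$.
\item[(P2)] For each CQ $q$, the relation $D\models q(\vec c)$ is expressed by a UCQ over $\S$. So is inconsistency.
\item[(P3)] A homomorphism from a union of components of $\M(D)$ to $\C(D')$ extends to the corresponding components of $\C(D)$. Hence, if $D'\models q_{D,\vec c}(\vec b)$, then $D\models q(\vec c)$ implies $D'\models q(\vec b)$ for every rooted $q$.
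\item[(P4)] Let $\M$ be connected. Every element of $\C(D)$ that is connected to a constant mentions a constant. The constants mentioned by two equal or adjacent elements are within distance $L$ of each other in $D$. For rooted $q$ and $\vec c$ over $\dom(D)$, we have $D\sqcup D'\models q(\vec c)$ if and only if $D\models q(\vec c)$.
\end{description}
Property (P4) holds because each atom of $\M(D)$ comes from one match of a connected body.

\section{Framework}\label{sec:frame}

A UCQ over $\O$ is a \emph{perfect}, \emph{complete}, or \emph{sound characterization} of $\lambda$ if its set of certain answers equals, contains, or is contained in $\lambda$, respectively~\cite{CCL21}. \emph{Minimally complete} and \emph{maximally sound} characterizations are optimal with respect to inclusion of these sets. Each specification $J$ gives a decision problem.

\begin{center}
\framebox{\begin{tabular}{p{0.15\linewidth}p{0.72\linewidth}}
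\textsc{Problem}: & $\QDEF(J)$\\
\textsc{Input}: & A database $D$ and a dataset $\lambda$ over $D$.\\
\textsc{Question}: & Does $\lambda$ have a perfect characterization in UCQ with respect to $\langle J,D\rangle$?
\end{tabular}}
\end{center}

Its restriction to datasets of arity $k$ is $\QDEF_k(J)$. For inconsistent $D$, the answer is positive exactly if $\lambda=\dom(D)^k$. By (P2), this case is recognized and solved in logarithmic space, so our algorithms assume consistency.

Write $\vec c\preceq_D\vec b$, and say that $\vec b$ is \emph{above} $\vec c$, if these are tuples of constants and some endomorphism of $\C(D)$ sends $\vec c$ to $\vec b$. By (P3), this is equivalent to $D\models q_{D,\vec c}(\vec b)$, since the other components can be mapped identically.

\begin{proposition}[{\cite[Section~5]{CCL21}}]\label{prop:test}
Let $D$ be consistent. The minimally complete characterization of $\lambda$ returns the tuples above some tuple of $\lambda$. The maximally sound one returns the tuples $\vec c$ such that all tuples above $\vec c$ are in $\lambda$. A perfect characterization exists if and only if $\lambda$ is upward closed under $\preceq_D$.
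\end{proposition}

It follows that $\QDEF(J)$ is in coNP. Indeed, $q_{D,\vec c}$ has polynomial size, and its matches at tuples of constants use only elements of polynomial depth. We now define the two criteria of the classification.

\begin{definition}
$J$ is \emph{linking} if some assertion exports two distinct variables and its body, read as a database, is consistent.
\end{definition}

This property is decidable. It says that two distinct constants are connected in $\M(D)$ for some consistent $D$.

\begin{definition}
A pointed database $(X,\vec a)$ is \emph{thin} if every cycle of $X$ that avoids $\vec a$ has at most $L$ vertices. $J$ is \emph{$k$-arboreal} if, whenever $q$ is a rooted CQ of arity $k$, $D$ is consistent, and $D\models q(\vec c)$, there is a thin $(X,\vec a)$ with $(X,\vec a)\to(D,\vec c)$ and $X\models q(\vec a)$.
\end{definition}

Intuitively, no rooted $k$-ary query needs a long cycle of existential variables in its rewriting over $\S$. Note that the queries themselves are unrestricted.

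For thin $(X,\vec a)$, take a depth-first search forest of the Gaifman graph without $\vec a$. Every edge joins a vertex to one of its $L-1$ nearest ancestors. The sets formed by a vertex and these ancestors are therefore the bags of a tree decomposition, and \emph{each bag has diameter less than $L$}. Adding $\vec a$ to all bags shows that $X$ has treewidth at most $L+k$.

\begin{example}\label{ex:coauthor}
Let $\O=\emptyset$, and let $\M$ consist of
\begin{align*}
\mathit{wrote}(x,p)\wedge\mathit{wrote}(y,p)&\to\mathsf{Coauthor}(x,y),\\
\mathit{wrote}(x,p)\wedge\mathit{prize}(x)&\to\mathsf{Laureate}(x).
\end{align*}
This specification is linking and $1$-arboreal. To see the latter, let $c=c_0,\dots,c_n$ be a shortest coauthor path from an author $c$ to a laureate. The component of $c$ maps onto this path by sending authors at distance $i$ from $c$ to $c_{\min(i,n)}$. So a chain of authors and papers serves as $X$. If no such path exists, a single fact suffices. The definable unary datasets are the empty set, the set of all constants, the set of all authors, and, for each $n$, the set of authors within distance $n$ of a laureate.
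\end{example}

\begin{example}
The specification with $\O=\emptyset$ and the single assertion $s(x,y)\to P(x,y)$ is not $1$-arboreal. Take for both $q$ and $D$ a loopless symmetric clique with $L+2$ vertices. Every $X$ that satisfies $q$ and maps to $D$ contains such a clique.
\end{example}

Our algorithm needs the following condition on the ontology.

\begin{definition}
$\O$ is \emph{eventually flat} if there is a number $d_0$ such that, in every address, each letter $R$ after position $d_0$ has no proper super-role, i.e., $\O^+\models R\sqsubseteq R'$ only for $R'=R$.
\end{definition}

All $\dllitec$ ontologies and all ontologies of finite depth are eventually flat.

\section{Computation}\label{sec:comp}

By Proposition~\ref{prop:test}, computing the best characterizations and their answers comes down to deciding $\preceq_D$. In this section the mapping need not be connected.

\begin{theorem}\label{th:alg}
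Let $J$ be $k$-arboreal with an eventually flat ontology. Given a consistent $D$ and $k$-tuples $\vec c,\vec b$, one can decide in polynomial time whether $\vec c\preceq_D\vec b$.
\end{theorem}

There are two obstacles. The thin databases are not given to us. Moreover, $\M(X)$ may have large treewidth even if $X$ is thin: in Example~\ref{ex:coauthor}, one paper with many authors produces a large clique.

Fix $D,\vec c,\vec b$, and put $q=q_{D,\vec c}$ and $\tau=L+k$. \emph{Bounded} means bounded in terms of $J$ and $k$. We first restrict the addresses by a tree witness argument as in~\cite{KLTWZ10}.

\begin{lemma}\label{lem:addr}
One can compute in polynomial time a prefix-closed set $W$ of addresses with the following property. For every database $Y$, each match of $q$ in $\C(Y)$ at a tuple of constants uses only addresses in $W$.
\end{lemma}

\begin{proof}
An element of depth greater than $d_0$ has at most one $R$-neighbour for each basic role $R$. The address of this neighbour is determined by $R$ and the address of the element.

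For each variable $y$ of $q$ and each address $w$ of length $d_0+1$, perform the following run. Label $y$ by $w$. As long as possible, take an atom joining a labelled variable to an unlabelled one for which the address so determined exists and is longer than $d_0$, and label the second variable by that address. Let $W$ contain all addresses of length at most $d_0$ and all prefixes of labels from all runs.

Suppose that a match sends $x$ to depth greater than $d_0$. Since $q$ is rooted, some path leads to $x$ from a variable $y$ sent to depth $d_0+1$, through variables sent to depth greater than $d_0$. The run that starts with the actual address of $y$ assigns only actual addresses, and it reaches $x$.\qed
\end{proof}

Let $F_\rho$ be the set of variables exported by $\rho$. We ignore assertions with $F_\rho=\emptyset$. A \emph{template} $\T$ consists of a finite set $T$, relations $R_\rho\subseteq T^{F_\rho}$, and subsets $T_1,\dots,T_k$ of $T$. Homomorphisms of templates preserve these relations and subsets.

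For a pointed database $(Y,\vec y)$, the domain of the template $\T(Y,\vec y)$ is the set of elements of $\C(Y)$ with address in $W$. Its relation $R_\rho$ is defined by the head of $\rho$ in the induced substructure, and $T_i=\{y_i\}$.

Let $C$ be the set of constants connected to $\vec c$ in $\M(D)$. Given $f:(X,\vec a)\to(D,\vec c)$, a match of a body in $X$ is \emph{relevant} if $f$ sends its exported constants into $C$. A \emph{solution} for $f$ in $\T$ is a map $h:\dom(X)\to T$ that sends each $a_i$ into $T_i$, and the tuple exported by each relevant match of $\rho$ into $R_\rho$. Let $\mathit{id}$ be the identity of $(D,\vec c)$.

\begin{lemma}\label{lem:red}
(i) If $\vec c\preceq_D\vec b$, then $\mathit{id}$ has a solution in $\T(Y,\vec y)$ for some thin $(Y,\vec y)\to(D,\vec b)$.
(ii) If every $f:(X,\vec a)\to(D,\vec c)$ with $(X,\vec a)$ thin has a solution in $\T(D,\vec b)$, then $\vec c\preceq_D\vec b$.
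\end{lemma}

\begin{proof}
For (i), apply $k$-arboreality to $D\models q(\vec b)$. By Lemma~\ref{lem:addr}, the resulting match gives a solution, with arbitrary values outside $C$.

For (ii), apply $k$-arboreality to $D\models q(\vec c)$, obtaining $f$ with $X\models q(\vec a)$. All matches that contribute to $q_{X,\vec a}$ are relevant by (P1). So a solution shows $D\models q_{X,\vec a}(\vec b)$, and (P3) gives $D\models q(\vec b)$.\qed
\end{proof}

Fix a template, an assertion $\rho$, and $I\subseteq F_\rho$. A tuple $v\in T^{F_\rho\setminus I}$ \emph{completes} $u\in T^I$ if $(u,v)\in R_\rho$. It completes a set $U\subseteq T^I$ if it completes all its members. The \emph{closure} $\cl(U)$ consists of the tuples completed by every completion of $U$, and $U$ is \emph{closed} if $U=\cl(U)$. The relation $R_\rho$ itself is closed. For sets over disjoint subsets of $F_\rho$, we have
\begin{equation}\label{eq:prod}
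\cl(U_1)\times\cl(U_2)\subseteq\cl(U_1\times U_2).
\end{equation}
Indeed, if $v$ completes $U_1\times U_2$, then $(u_2,v)$ completes $U_1$, and hence $\cl(U_1)$, for each $u_2\in U_2$. The second factor is then treated in the same way.

The template has \emph{breadth} at most $\beta$ if, for all $\rho$ and $I$, every $U\subseteq T^I$ has a subset of size at most $\beta$ with the same completions. For bounded breadth, all closed sets can be listed in polynomial time. The next lemma places one such template between $D$ and all thin databases that map to it.

\begin{lemma}\label{lem:target}
One can compute in polynomial time a template $\HH$ of bounded breadth such that $\HH\to\T(D,\vec b)$, and $\T(Y,\vec y)\to\HH$ for every thin $(Y,\vec y)\to(D,\vec b)$.
\end{lemma}

\begin{proof}
A \emph{shape} is a pair $(\sigma,w)$, where $w\in W$ and $\sigma$ is a symbol $f_{\rho,z}$ or a marker for constants. The shapes form a forest, with one binary relation for appending each basic role. We add unary relations recording $\sigma$, the first and last letters of $w$, and whether $w$ is empty. Let $Y^+$ be the disjoint union of a database $Y$ and this forest.

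We code an element of $\T(Y,\vec y)$ by its shape followed by the constants it mentions, in order, padded with copies of the shape to a fixed length $d$. By the definition of $\C(Y)$, both the set of codes and the atoms between coded elements are defined in $Y^+$ by existential positive formulas with equality that depend only on $J$. Hence $R_\rho$ is defined by such a formula $\theta_\rho$. Let $m$ bound the number of variables of these formulas in prenex form, and put $\kappa=d+d\binom{m+\tau}{\tau}$.

The elements of $\HH$ are the $\kappa$-tuples over $D^+$ that begin with a code. Its $i$-th distinguished subset consists of those beginning with the code of $b_i$. The \emph{amalgam} of elements $u_1,\dots,u_p$ is obtained from $p$ disjoint copies of $D^+$ by identifying the $i$-th and $j$-th copies of every element that occurs in both $u_i$ and $u_j$. We put $(u_1,\dots,u_p)$ in $R_\rho$ if $\theta_\rho$ holds in the amalgam at the $p$ codes, the $i$-th code being taken in the $i$-th copy. This construction takes polynomial time. The amalgam maps to $D^+$, so decoding the first $d$ entries gives $\HH\to\T(D,\vec b)$.

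\begin{claim}
$\T(Y,\vec y)\to\HH$ whenever $(Y,\vec y)$ is thin and $f:(Y,\vec y)\to(D,\vec b)$.
\end{claim}

Extend $f$ to $Y^+$ by the identity on shapes. Given a linear order on a graph, call $z$ \emph{reachable} from $y$ if some path of length at most $m$ from $y$ to $z$ has $z$ as its least vertex. Every graph of treewidth at most $\tau$ has an order in which at most $\binom{m+\tau}{\tau}$ vertices are reachable from each vertex~\cite{GKRSS18}. Fix such an order on $Y^+$. For a code $e$, let $P(e)$ be a $\kappa$-tuple that begins with $e$ and lists all elements reachable from entries of $e$. We show that $e\mapsto f(P(e))$ is a homomorphism. It clearly preserves the distinguished subsets.

Let $\theta_\rho(e_1,\dots,e_p)$ hold in $Y^+$. It holds in an induced substructure $Z$ with at most $m$ elements. For $z\in Z$, let $Z_z$ be the component of $z$ among the elements $z'\geq z$ of $Z$. Let $I(z)$ be the set of $i$ such that $Z_z$ contains an entry of $e_i$. Then $i\in I(z)$ implies that $z$ occurs in $P(e_i)$, and $z'\in Z_z$ implies $I(z')\subseteq I(z)$.

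We map $Z$ to the amalgam of the tuples $f(P(e_i))$. If $I(z)\neq\emptyset$, send $z$ to $f(z)$ in the copies $i\in I(z)$, where these elements are identified. Now let $Z'$ be a component of $\{z\mid I(z)=\emptyset\}$, with least element $z_0$. Every neighbour of $Z'$ outside $Z'$ is smaller than $z_0$, since otherwise it would belong to $Z_{z_0}$ and have an empty index set. If $z^*$ is the greatest such neighbour, then $z^*\in Z_z$, and so $I(z^*)\subseteq I(z)$, for every such neighbour $z$. Send $Z'$ by $f$ into one copy $i\in I(z^*)$, or into any copy if it has no neighbour.

A fact that meets $Z'$ is sent entirely into the chosen copy. Any other fact is sent entirely into a copy $i\in I(z)$, where $z$ is its greatest element. We thus have a homomorphism that sends each $e_i$ to $f(e_i)$ in copy $i$. It preserves $\theta_\rho$, which proves the claim.

\begin{claim}
$\HH$ has bounded breadth.
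\end{claim}

The \emph{type} of an element $u$ of $\HH$ is the set of conjunctive formulas with equality and at most $m$ quantified variables that hold at $u$ in $D^+$. The number of types is bounded. Suppose that $(u_1,\dots,u_p)\in R_\rho$, that each $u_i'$ has the type of $u_i$, and that every equality between entries of $(u_1,\dots,u_p)$ also holds in $(u_1',\dots,u_p')$. Then $(u_1',\dots,u_p')\in R_\rho$. To see this, take at most $m$ witnesses for $\theta_\rho$ in the first amalgam. The substructure of copy $i$ induced by $u_i$ and the witnesses in that copy maps to $D^+$ with $u_i\mapsto u_i'$. By the assumption on equalities, these maps combine into a homomorphism to the second amalgam.

Let $p=|F_\rho|$, and regard the members of a set $U$ of $I$-tuples as sequences of at most $p\kappa$ elements of $D^+$. Put $n=(p\kappa)^2+1$. If $|U|$ exceeds a bounded threshold, the pigeonhole principle and the sunflower lemma~\cite{ER60} give distinct $u^0,\dots,u^n\in U$ with the same types and the same internal equalities, such that at each position their entries are all equal or pairwise different.

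Let $v$ complete $u^1,\dots,u^n$. At a position of the second kind, each entry of $v$ occurs in at most one $u^j$. So some $u^j$ with $j\geq1$ has no entry of $v$ at any such position. Every equality in $(u^j,v)$ then holds in $(u^0,v)$, and so $v$ completes $u^0$. Removing $u^0$ therefore does not change the completions of $U$. Repeating this step proves the claim and the lemma.\qed
\end{proof}

\begin{lemma}\label{lem:source}
For templates $\T$ of bounded breadth, there is a polynomial time test with the following properties. If $\mathit{id}$ has a solution in $\T$, the test accepts. If it accepts, then every $f:(X,\vec a)\to(D,\vec c)$ with $(X,\vec a)$ thin has a solution in $\T$.
\end{lemma}

\begin{proof}
Let $V_\rho$ be the set of body variables of $\rho$. For $Z\subseteq V_\rho$, let $\partial Z$ be the set of variables outside $Z$ that share a body atom with a variable of $Z$. A \emph{state} on a set $B\subseteq\dom(D)$ with $|B|\leq\tau+1$ consists of a map $h:B\to T$ with $h(c_i)\in T_i$ whenever $c_i\in B$, and of a closed set $K_\rho(Z,\mu)\subseteq T^{Z\cap F_\rho}$ for all $\rho$, $Z\subseteq V_\rho$, and $\mu:\partial Z\to B$. We impose two conditions.
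\begin{description}
\item[(S1)] $K_\rho(V_\rho,\emptyset)\subseteq R_\rho$.
\item[(S2)] Let $Z$ be the disjoint union of $Z_0$ and nonempty sets $Z_1,\dots,Z_r$, where $r\geq0$ and $\partial Z_i\subseteq Z_0\cup\partial Z$ for $i\geq1$. Let $\mu:Z_0\cup\partial Z\to B$ send all body atoms over its domain to facts of $D$, and $Z_0\cap F_\rho$ into $C$. Then
\[
\{h\circ\mu|_{Z_0\cap F_\rho}\}\times\prod_{i=1}^rK_\rho(Z_i,\mu|_{\partial Z_i})\subseteq K_\rho(Z,\mu|_{\partial Z}).
\]
\end{description}
A state has boundedly many entries, each with polynomially many possible values, and it restricts to a state on each subset of $B$. The test starts with all states. It repeatedly deletes a state if one of its restrictions has been deleted, or if it has no remaining extension to some superset of size at most $\tau+1$. It accepts if a state survives.

Let $h$ be a solution for $\mathit{id}$. Consider the extensions $\nu:Z\cup\partial Z\to\dom(D)$ of $\mu$ that send all atoms meeting $Z$ to facts, and $Z\cap F_\rho$ into $C$. Let $K_\rho(Z,\mu)$ be the closure of the set of all tuples $h\circ\nu|_{Z\cap F_\rho}$. Condition (S1) holds because $R_\rho$ is closed. Condition (S2) holds before taking closures, by combining the extensions for the sets $Z_i$, and therefore afterwards by~\eqref{eq:prod}. The resulting states on all sets $B$ restrict to each other, so none is deleted.

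Conversely, suppose that the test accepts. Take a rooted tree decomposition of $X$ with bags $X_n$ of size at most $\tau+1$. From the root down, choose surviving states $(h^n,K^n)$ on $f(X_n)$ so that a node $n$ and its parent $n'$ agree on $f(X_n\cap X_{n'})$. Then $h(x)=h^n(f(x))$, for $x\in X_n$, is well defined, and $h(a_i)\in T_i$.

Let $\nu$ be a relevant match of $\rho$. Let $Z^n$ be the set of variables whose image occurs only in bags of the subtree at $n$. For every non-root $n$, the set $\nu(\partial Z^n)$ lies in both $X_n$ and the parent bag. We show, from the leaves up, that
\[
h\circ\nu|_{Z^n\cap F_\rho}\in K^n_\rho(Z^n,f\circ\nu|_{\partial Z^n}).
\]
Let $Z_0$ contain the variables whose image has topmost bag $X_n$, and let $Z_1,\dots,Z_r$ be the nonempty sets associated with the children of $n$. The hypotheses of (S2) hold for the restriction of $f\circ\nu$ to $Z_0\cup\partial Z^n$. The state at $n$ agrees with the states at the children on the sets occurring in the product, so (S2) gives the inductive step. At the root, $Z^n=V_\rho$, and (S1) shows that $h$ is a solution.\qed
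\end{proof}

\begin{algorithm}[!htb]
\caption{Compare}\label{alg:compare}
\begin{algorithmic}[1]
\Require Consistent database $D$; $k$-tuples $\vec c$ and $\vec b$
\Ensure Whether $\vec c\preceq_D\vec b$
\State Compute $q_{D,\vec c}$ and the set $W$ of Lemma~\ref{lem:addr}
\State Compute the template $\HH$ of Lemma~\ref{lem:target}
\State \Return the outcome of the test of Lemma~\ref{lem:source} on $\HH$
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{th:alg}]
Algorithm~\ref{alg:compare} runs in polynomial time. If $\vec c\preceq_D\vec b$, then $\mathit{id}$ has a solution in $\HH$ by Lemmas~\ref{lem:red}(i) and~\ref{lem:target}, so the test accepts. If the test accepts, then every homomorphism from a thin pointed database to $(D,\vec c)$ has a solution in $\HH$, and hence in $\T(D,\vec b)$. Lemma~\ref{lem:red}(ii) gives $\vec c\preceq_D\vec b$.\qed
\end{proof}

An upward closed set is returned by the union of the queries $q_{D,\vec c}$ for its members $\vec c$. Proposition~\ref{prop:test} thus yields the following.

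\begin{corollary}\label{cor:comp}
If $J$ is $k$-arboreal with an eventually flat ontology, then $\QDEF_k(J)$ is in P. Over consistent databases, the minimally complete and the maximally sound characterization of a $k$-ary dataset, and their certain answers, can be computed in polynomial time.
\end{corollary}

\section{Existence}\label{sec:exist}

Unless stated otherwise, $\O$ is now an arbitrary $\dlliter$ ontology. We begin with the remaining upper bound.

\begin{proposition}\label{prop:log}
If $J$ is not linking, then $\QDEF(J)$ is in \textsc{LogSpace}.
\end{proposition}

\begin{proof}
For consistent $D$, every component of $\M(D)$ has at most one constant. The query $q_{D,c}$ of a single constant depends only on which assertions export $c$. So there are finitely many such queries, and $c\preceq_D b$ is decidable in logarithmic space by (P2).

A tuple above $\vec c$ is obtained by independently replacing each distinct entry of $\vec c$ with a constant above it. The number of these tuples is the product of the numbers of choices. For each $\vec c\in\lambda$, we compute this product, stopping if it exceeds $|\lambda|$, and compare it with the number of tuples of $\lambda$ above $\vec c$.\qed
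\end{proof}

The lower bound uses the following theorem of Krokhin, Opr\v{s}al, Wrochna, and \v{Z}ivn\'y~\cite{KOWZ23}: for every fixed $n\geq4$, it is NP-hard to distinguish $n$-colourable graphs from graphs that need at least $\binom{n}{\lfloor n/2\rfloor}$ colours. We need the gap to grow faster than every polynomial in $n$.

\begin{theorem}\label{th:hard}
If $\M$ is connected and $J$ is not $k$-arboreal, then $\QDEF_k(J)$ is coNP-complete.
\end{theorem}

\begin{proof}
Let $q$ and $(D_0,\vec c_0)$ violate $k$-arboreality. Consider the pointed databases $(X,\vec a)\to(D_0,\vec c_0)$ with $X\models q(\vec a)$. By (P2), each contains one whose size is bounded in terms of $q$ and $J$. Hence some of them are minimal in the homomorphism preorder. Fix a minimal $(X,\vec a)$ with the fewest constants. Its endomorphisms are then permutations. Consequently:
\begin{quote}
$(\ast)$ If $\pi:(Y,\vec y)\to(X,\vec a)$ and $Y\models q(\vec y)$, then some homomorphism $s:X\to Y$ satisfies $\pi\circ s=\mathrm{id}_X$.
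\end{quote}
Indeed, minimality gives $s_0:(X,\vec a)\to(Y,\vec y)$, and a positive power of $\pi\circ s_0$ is the identity. Since $(X,\vec a)$ is not thin, $X$ has a cycle $x_1,\dots,x_\ell$ that avoids $\vec a$, with $\ell>L$.

\smallskip\noindent\textbf{Twisting the cycle.}
For an undirected graph $F$ without isolated vertices, loops allowed, define a database $X_F$ as follows. Take a fact of $X$, and choose a vertex $v_i$ of $F$ for each $x_i$ occurring in it, subject to two conditions:
\begin{itemize}
\item $v_i=v_{i+1}$ if $i<\ell$ and both $x_i$ and $x_{i+1}$ occur in the fact;
\item $v_\ell v_1$ is an edge of $F$ if both $x_\ell$ and $x_1$ occur in the fact.
\end{itemize}
Replace each $x_i$ by $(x_i,v_i)$. The database $X_F$ consists of all facts obtained in this way. No fact of $X$ contains the whole cycle, so all pairs $(x_i,v)$ and all constants outside the cycle occur in $X_F$. A graph homomorphism $F\to F'$ induces $(X_F,\vec a)\to(X_{F'},\vec a)$, and $X_F$ is isomorphic to $X$ if $F$ is a single loop.

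If $F$ has no loop, then $X_F\not\models q(\vec a)$. Otherwise $(\ast)$ would give a homomorphism with $s(x_i)=(x_i,v_i)$. The facts along the cycle would force $v_1=\dots=v_\ell$ and make $v_\ell v_1$ an edge.

\smallskip\noindent\textbf{The reduction.}
Let $n$ be a constant, fixed below, and let $B$ be a copy of $X_F$ for the complete graph $F$ on $(k+1)n$ vertices. Denote its copy of $\vec a$ by $\vec a'$. Given a nonempty graph $G$, let $G'$ consist of $k+1$ copies of $G$ and all edges between different copies. Put
\[
D=X_{G'}\sqcup B.
\]
This database maps to $X$ and so is consistent.

For $\vec t\in\dom(D)^k$, let $S(\vec t)$ be the set of vertices $v$ such that some constant $(x_i,v)$ of $X_{G'}$ occurs in $\vec t$. Let $G_{\vec t}$ be the subgraph of $G'$ induced by $S(\vec t)$, extended with a vertex $\star$ adjacent to all vertices including itself. Put $D_{\vec t}=X_{G_{\vec t}}\sqcup B$. Sending the other vertices of $G'$ to $\star$ gives $(D,\vec t)\to(D_{\vec t},\vec t)$. Define
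\[
\lambda=\{\vec t\in\dom(D)^k\mid D_{\vec t}\models q(\vec t)\}.
\]
The databases $D_{\vec t}$ have constant size, so $\lambda$ is computable in polynomial time. We have $\vec a\in\lambda$, because $G_{\vec a}$ is a single loop. We have $\vec a'\notin\lambda$ by (P4), because $B\not\models q(\vec a')$.

If $G$ is $n$-colourable, then $G'$ is $(k+1)n$-colourable. Hence $(X_{G'},\vec a)\to(B,\vec a')$, so $\vec a\preceq_D\vec a'$ and $\lambda$ is not upward closed.

We now fix $n$. Put $r=L(k+1)|\dom(X)|$, which does not depend on $n$. Each $D_{\vec t}$ has $O(n)$ constants. So there is a polynomial $p$, independent of $G$, such that each $\C(D_{\vec t})$ has at most $p(n)$ elements of depth at most $r$. Choose $n\geq4$ with $(p(n)+1)^\ell<\binom{n}{\lfloor n/2\rfloor}$. The following claim completes the proof.

\begin{claim}
If $G$ is not $(p(n)+1)^\ell$-colourable, then $\lambda$ is upward closed.
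\end{claim}

Let $\vec t\in\lambda$ and $\vec t\preceq_D\vec t'$. By (P1), there is a homomorphism $h:\C(D)\to\C(D_{\vec t'})$ with $h(\vec t)=\vec t'$. Colour each vertex $v$ of $G'$ by the tuple $(h(x_1,v),\dots,h(x_\ell,v))$, with entries of depth greater than $r$ replaced by a blank. Some copy of $G$ is disjoint from $S(\vec t)$, and it contains an edge $uv$ whose ends have the same colour. Both $u$ and $v$ are adjacent to all of $S(\vec t)$.

Call $(x_i,u)$ and $(x_i,v)$ the \emph{lifts} of $(x_i,\star)$. Every other constant of $D_{\vec t}$ is its own only lift. Each match of a body in $D_{\vec t}$ lifts to a match in $D$. Indeed, since $\ell>L$, there is a $j$ such that the match uses no constant with first component $x_j$. Replace $(x_i,\star)$ by $(x_i,u)$ for $i<j$, and by $(x_i,v)$ for $i>j$. This preserves both conditions in the definition of $X_F$.

Next, $h$ agrees on all lifts of a constant $y$ that is connected to $\vec t$ in $\M(D_{\vec t})$. This is trivial for $y$ in $B$. Otherwise, there is a sequence $y_0,\dots,y_N=y$ with $NL\leq r$, such that $y_0$ occurs in $\vec t$ and consecutive members are exported by a common match. We show by induction that all lifts of $y_j$ have the same image, of depth at most $jL$. This is clear for $y_0$. Lifting the common match places some lift of $y_{j+1}$ within distance $L$ of a lift of $y_j$ in $\C(D)$. Its image thus has depth at most $(j+1)L\leq r$. Since $u$ and $v$ have the same colour, the other lift, if there is one, has the same image.

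Send each constant connected to $\vec t$ to the common image of its lifts. A tuple of such constants exported by a match goes to the $h$-image of a tuple exported in $D$, and this image satisfies the head of the assertion in $\C(D_{\vec t'})$. The map therefore extends to a match of $q_{D_{\vec t},\vec t}$ at $\vec t'$. By (P3), $D_{\vec t}\models q(\vec t)$ implies $D_{\vec t'}\models q(\vec t')$, that is, $\vec t'\in\lambda$.\qed
\end{proof}

In this reduction, the maximally sound characterization of $\lambda$ returns $\vec a$ in the second case but not in the first. Hence, under the hypotheses of Theorem~\ref{th:hard}, it cannot be computed in polynomial time unless $\mathrm{NP}=\mathrm{coNP}$.

We next show that three distinguished variables can always hold a long cycle open.

\begin{theorem}\label{th:three}
If $\M$ is connected and $J$ is linking, then $J$ is not $k$-arboreal for any $k\geq3$.
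\end{theorem}

\begin{proof}
It suffices to treat $k=3$, since target lists may repeat variables. Let $\Gamma$ be a consistent body that exports distinct variables $x$ and $y$. Let $s$ be a large even number. The constants hidden in $O(1)$ are independent of $s$.

The graph $N$ consists of a cycle of length $3s$ with \emph{corners} $z_1,z_2,z_3$ at mutual distance $s$, and, for each $i$, a pendant path of length $s$ from $z_i$ to a vertex $p_i$. It is bipartite, with all corners in the first class. Form a database $A$ by replacing each edge with a fresh copy of $\Gamma$, identifying $x$ with its end in the first class and $y$ with its other end. Since $A\to\Gamma$, it is consistent. All vertices of $N$ lie in one component $\C^\circ$ of $\C(A)$. Let $d$ be the distance in $\C^\circ$ and $d_N$ the distance in $N$. By rotational symmetry, $\delta=d(z_i,z_j)$ is the same for all $i\neq j$.

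For $u\in\C^\circ$, let $\pos(u)$ be an end of an edge whose copy of $\Gamma$ contains a constant mentioned by $u$, with $\pos(v)=v$ on $N$. By (P4), there is a constant $K$ such that the positions of adjacent elements are within $d_N$-distance $K$. Hence $d_N/K\leq d\leq L\cdot d_N$ on the vertices of $N$.

If $u$ has depth $0$, then $d(u,\pos(u))=O(1)$. Indeed, $u$ is within distance $L$ of the chosen constant. The image of this constant under $A\to\Gamma$ is connected to $x$ in $\C(\Gamma)$, and the connecting path is reproduced in each copy of $\Gamma$ by (P1).

Shortest paths between constants stay at depth $0$. So, if a set $Z$ of vertices separates $v$ from $v'$ in $N$, a shortest path from $v$ to $v'$ in $\C^\circ$ passes within distance $O(1)$ of $Z$. That is,
\begin{equation}\label{eq:cut}
d(v,v')\geq d(v,z)+d(z,v')-O(1)\quad\text{for some }z\in Z.
\end{equation}
In particular,
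\begin{equation}\label{eq:tight}
d(p_i,p_j)\geq d(p_i,z_i)+\delta+d(z_j,p_j)-O(1).
\end{equation}
Define the \emph{excess} $\ex_{ij}(u)=d(p_i,u)+d(u,p_j)-d(p_i,p_j)$. Below, $\{i,j,m\}=\{1,2,3\}$.

\begin{claim}
If $z_m$ is a $d_N$-nearest corner of a vertex $v$, then $\ex_{ij}(v)\geq s/(2K)-O(1)$.
\end{claim}

By symmetry, $v$ lies on the pendant path at $z_m$ or on the side between $z_m$ and $z_i$. Then $d(z_i,v)\geq s/(2K)$. Also, $\{z_m,z_i\}$ separates $v$ from $z_j$, so $d(v,z_j)\geq\delta-O(1)$. Two more applications of~\eqref{eq:cut} give
\[
d(p_i,v)+d(v,p_j)\geq d(p_i,z_i)+s/(2K)+\delta+d(z_j,p_j)-O(1),
\]
and the claim follows by the triangle inequality.

Suppose now that $J$ is $3$-arboreal. Then there are a thin $(X,\vec a)$ and $f:(X,\vec a)\to(A,\vec p)$ with $X\models q_{A,\vec p}(\vec a)$. By (P3), there is a homomorphism $g:\C^\circ\to\C(X)$ with $g(\vec p)=\vec a$. The endomorphism $e=f\circ g$ of $\C^\circ$ fixes $\vec p$, and so increases no distance and no excess.

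Let $\gamma_{ij}$ be a shortest path from $z_i$ to $z_j$ in $\C^\circ$, and let $u\in\gamma_{ij}$. By~\eqref{eq:tight}, $\ex_{ij}(e(u))\leq\ex_{ij}(u)=O(1)$. The excess of an element is at least twice its depth. Thus $v=\pos(e(u))$ is within distance $O(1)$ of $e(u)$, and
\begin{equation}\label{eq:small}
\ex_{ij}(v)=O(1).
\end{equation}
Moreover, $v$ is far from each of $p_1,p_2,p_3$. For $p_i$, inequality~\eqref{eq:tight} gives
\[
d(e(u),p_i)\geq d(p_i,p_j)-d(u,p_j)\geq d(p_i,z_i)-O(1)\geq s/K-O(1),
\]
and $p_j$ is symmetric. For $p_m$, the claim and~\eqref{eq:small} show that $z_m$ is not a nearest corner of $v$, so $d_N(v,p_m)\geq s$.

Let $Z_{ij}$ be the set of constants of $X$ within distance $L$ of a constant mentioned on $g(\gamma_{ij})$. By (P4), $Z_{ij}$ is connected in $X$. It avoids $\vec a$ for large $s$, since otherwise some $\pos(e(u))$ with $u\in\gamma_{ij}$ would be within distance $O(1)$ of $\vec p$. The three sets intersect pairwise, in the constants mentioned by the elements $g(z_i)$.

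Take the tree decomposition of $X$ without $\vec a$ from Section~\ref{sec:frame}. The bags meeting $Z_{ij}$ form a subtree. Pairwise intersecting subtrees have a common node, so one bag meets all three sets. This bag has diameter less than $L$. Applying $f$, we find $u_{ij}\in\gamma_{ij}$ such that the three vertices $\pos(e(u_{ij}))$ are within distance $O(1)$ of each other. By~\eqref{eq:small}, all three excesses of any one of them are $O(1)$. For large $s$, this contradicts the claim.\qed
\end{proof}

Corollary~\ref{cor:comp}, Proposition~\ref{prop:log}, and Theorems~\ref{th:hard} and~\ref{th:three} together give the classification.

\begin{theorem}[Dichotomy]\label{th:main}
Let $J$ have a $\dlliter$ ontology and a connected GLAV mapping.
\begin{enumerate}
\item $\QDEF(J)$ and each $\QDEF_k(J)$ with $k\geq3$ are coNP-complete if $J$ is linking, and in \textsc{LogSpace} otherwise.
\item If the ontology is eventually flat, then, for every $k\geq1$, $\QDEF_k(J)$ is in P if $J$ is $k$-arboreal, and coNP-complete otherwise.
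\end{enumerate}
\end{theorem}

In Example~\ref{ex:coauthor}, for instance, definability is in P for sets of constants and coNP-complete for sets of triples.

\section{Cross Products}\label{sec:cross}

We now show that Theorem~\ref{th:main}(1) needs connectedness.

\begin{theorem}
There is a specification $J$ with a $\dllitec$ ontology and a GLAV mapping such that $\QDEF(J)$ is decidable in quasi-polynomial time and, unless ETH fails, is not in P. Under ETH, it is therefore neither in P nor coNP-hard.
\end{theorem}

\begin{proof}
The schema has a single predicate $s$ of arity $4$. Constants in its first two columns are \emph{vertices}. Those in the third are \emph{$U$-hubs}, and those in the fourth are \emph{$V$-hubs}. The ontology is $\{E\sqsubseteq\neg E\}$, and the mapping puts into $E$ every constant of two different kinds. Let $\mathit{any}(x)$ hold for all constants, and let $\mathit{edge}(x,y)$ hold if some $s(x,y,u,v)$ is a fact or both $x$ and $y$ are hubs. These conditions are UCQs, so each of the following lines abbreviates finitely many further GLAV assertions.
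\begin{align*}
\mathit{edge}(x,y)&\to\exists w,w',m.\;P(x,w)\wedge H(w,m)\wedge Q(y,w')\wedge K(w',m)\tag{a}\\
\mathit{any}(x)\wedge V(v)&\to\exists w.\;P(x,w)\wedge H(w,v)\tag{b}\\
\mathit{any}(x)\wedge U(u)&\to\exists w.\;Q(x,w)\wedge K(w,u)\tag{c}\\
V(v)\wedge V(v')&\to H(v,v'),\qquad U(u)\wedge U(u')\to K(u,u')\tag{d}\\
U(u)\wedge V(v)&\to\exists z,o,o'.\;P(z,v)\wedge Q(z,u)\wedge Q(z,o)\wedge K(o,v)\\
&\qquad\qquad\qquad{}\wedge P(z,o')\wedge H(o',u)\tag{e}
\end{align*}
There are no inclusions, so we can work in $\M(D)$, a retract of $\C(D)$. Let $D$ be consistent and nonempty. Fix a $U$-hub $u_0$ and a $V$-hub $v_0$, which are distinct, and let $z,o,o'$ be their nulls from (e). For a tuple $\vec c$, let $M_{\vec c}$ be the part of $\M(D)$ produced by matches that export only $u_0$, $v_0$, and entries of $\vec c$.

\begin{claim}
$\M(D)$ maps to $M_{\vec c}$ by a homomorphism fixing $\vec c$.
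\end{claim}

Send the $U$-hubs, $V$-hubs, and vertices outside $\vec c$ to $u_0$, $v_0$, and $z$, respectively. Only heads with a constant sent to $z$ need attention. In (b), send $w$ to $v_0$, and in (c), send $w$ to $u_0$. In (a), send $(w,m,w')$ to $(v_0,v_0,o)$ if both $x$ and $y$ go to $z$. If only $y$ does, send $(m,w')$ to $(v_0,o)$ and $w$ to a null of (b) for $(x,v_0)$. If only $x$ does, send $(w,m)$ to $(o',u_0)$ and $w'$ to a null of (c) for $(y,u_0)$. This proves the claim.

Thus $\vec c\preceq_D\vec b$ if and only if $M_{\vec c}$ maps to $\M(D)$ with $\vec c\mapsto\vec b$. This is decidable in polynomial time: try all images of $u_0$ and $v_0$, and check each head separately.

For the upper bound, consider the maps that send vertices into $\{u_0,v_0\}$ and hubs to hubs of the same kind. Each extends to an endomorphism of $\M(D)$. A tuple with $n$ distinct entries therefore has at least $2^{n-2}$ tuples above it. If $2^{n-2}>|\lambda|$ for some tuple of $\lambda$, we reject. Otherwise $n\leq\log_2|\lambda|+2$, and we can test all $|\dom(D)|^n$ possible images of each tuple in quasi-polynomial time.

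For the lower bound, take a graph $G$ and a number $n\geq2$. Orient $G$ along a linear order, and add a disjoint transitive tournament $\vec c=(c_1,\dots,c_n)$. Let $D$ contain $s(x,y,u_0,v_0)$ for each arc $(x,y)$, and put $\lambda=\{\vec c\}\cup\{u_0,v_0\}^n$.

On constants, the head of (a) defines exactly $\mathit{edge}$. Indeed, a $P$-step followed by an $H$-step leads to a null $m$ of (a) or to $v_0$, whereas a $Q$-step followed by a $K$-step leads to such a null or to $u_0$. Only hubs satisfy $\mathit{edge}(x,x)$, so $\{u_0,v_0\}^n$ is upward closed. A tuple above $\vec c$ consists of hubs, equals $\vec c$, or lists an $n$-clique of $G$. Conversely, by the claim, each $n$-clique listed in order is above $\vec c$. Hence $\lambda$ is definable if and only if $G$ has no $n$-clique.

A polynomial time algorithm for $\QDEF(J)$ would thus detect $n$-cliques in time $2^{O(n)}|G|^{O(1)}$, which contradicts ETH~\cite{CHKX06}. Hardness for coNP would put 3SAT in quasi-polynomial time, which also contradicts ETH.\qed
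\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the data complexity of UCQ-definability for every specification with a $\dlliter$ ontology and a connected GLAV mapping, for unrestricted arity and for each arity from three on. For eventually flat ontologies, the classification includes arities one and two. Its tractable cases also admit efficient computation of both best approximations.

Three questions remain open. (\emph{i})~At arities one and two, we have not classified the linking, arboreal specifications whose ontology is not eventually flat. Lemma~\ref{lem:addr} is the only place where this assumption is used. Removing it requires a new argument, since tree-shaped queries can be NP-hard over a fixed $\dlliter$ ontology~\cite{BKK17}. (\emph{ii})~We do not know whether $1$-arboreality and $2$-arboreality are decidable. (\emph{iii})~The counterexample of Section~\ref{sec:cross} uses unbounded arity, and leaves open whether arbitrary GLAV mappings have a dichotomy at each fixed arity.

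\end{document}
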